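# A Short Proof of the Limit Law of the DEA Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The data envelopment analysis (DEA) estimator is the standard estimator of a monotone concave frontier. Gijbels, Mammen, Park and Simar found its asymptotic distribution for one input and one output. They assumed that, at the point of estimation, the frontier is twice continuously differentiable with negative second derivative, and that the density is positive and continuous up to the frontier nearby. We give a short elementary proof of their theorem under the same assumptions. The estimator lies below a given level exactly when two extreme slopes, one on each side of the point, are in the right order. The joint distribution function of the two slopes is the probability that one deterministic set contains no observation. A single area calculation shows that the slopes are asymptotically independent and yields the limit law.

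*AMS 2020 subject classification.* Primary 62G20; secondary 62E20, 60D05.

*Key words.* Asymptotic distribution, convex hull, data envelopment analysis, extreme slopes, frontier function.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from a density $f$ on $\mathbb R^2$ that vanishes outside

$$\Psi=\{(x,y)\mid y\le g(x)\},$$

where the unknown function $g$ is concave and increasing. If $g$ is given only on an interval, we put $g=-\infty$ elsewhere. In productivity analysis $X_i$ is the input of a firm, $Y_i$ is its output, and $g(x)$ is the largest output that can be produced from the input $x$.

The DEA estimator $\hat g$ is the least increasing concave majorant of the data. It goes back to Farrell (1957) and Charnes, Cooper and Rhodes (1978), and its rate of convergence was studied by Kneip, Park and Simar (1998). For a smooth frontier with $g''(x_0)<0$, and a density that is positive and continuous up to the frontier near $(x_0,g(x_0))$, Gijbels, Mammen, Park and Simar (1999), henceforth GMPS, found the limit law of $n^{2/3}(\hat g(x_0)-g(x_0))$ explicitly. Their bias correction and confidence intervals rest on this result. Their proof rotates a ray about a test point under the frontier until it meets an observation, and then expands the density of the stopping position on the event that a cap is empty.

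In this paper we prove the same theorem by rotating two rays, one to each side of the test point. This allows us to work with a distribution function instead of a density. The proof consists of a deterministic equivalence, one area calculation and the portmanteau theorem.

Later work on the limit law has mainly sought greater generality. Jeong and Park (2006) treat several inputs by comparing the transformed data with a uniform sample under a paraboloid, and Park, Jeong and Simar (2010) adapt this method to conical hulls. Jeong (2004) and Kneip, Simar and Wilson (2008) allow several outputs as well. In stochastic geometry, the parabolic scaling appears in Groeneboom (1988). Calka, Schreiber and Yukich (2013, Section 5) give explicit limit distributions for the radius-vector function of the hull of a Poisson process in a disc.

Several of our ingredients are known. The test point and the right-hand ray come from GMPS. Describing a planar hull by the directions of the observations as seen from a fixed point is classical; see Jewell and Romano (1982). Comparing left and right slopes is likewise a familiar device for concave majorants, and Carolan and Dykstra (2001) treat the related one-point problem for Brownian motion. We obtain asymptotic independence in the way that is usual for a sample maximum and minimum; see Leadbetter, Lindgren and Rootzén (1983, Section 1.8). Our contribution is to combine these into a proof of the GMPS theorem that, to our knowledge, is new and is simpler than the existing ones.

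Section 2 states the theorem and compares the proofs, and Section 3 gives the complete argument. We do not revisit the estimation of the bias, which is the subject of Theorem 2 of GMPS.

## 2 The Main Result

### 2.1 Asymptotic distribution of the DEA estimator

Write

$$\widehat\Psi=\Big\{(x,y)\ \Big|\ x\ge\sum_{i=1}^n\gamma_iX_i,\ \ y\le\sum_{i=1}^n\gamma_iY_i\ \text{ for some }\gamma_i\ge0\text{ with }\sum_{i=1}^n\gamma_i=1\Big\}.$$

Fix $x_0$ in the interior of the support of $X_1$, and put $\hat g(x_0)=\sup\{y\mid (x_0,y)\in\widehat\Psi\}$, with $\sup\emptyset=-\infty$. The assumptions are those of GMPS.

**(A1)** The function $g$ is twice continuously differentiable at $x_0$, and $g''(x_0)<0$.

**(A2)** On the intersection of $\Psi$ with some disc centered at $(x_0,g(x_0))$, the density $f$ is continuous and bounded away from zero.

We keep their notation $b_0=f(x_0,g(x_0))$, $b_1=g'(x_0)$ and $b_2=-g''(x_0)/2$.

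**Theorem 1** (GMPS, Theorem 1). *If (A1) and (A2) hold, then for every $z<0$,*

$$\lim_{n\to\infty}P\{n^{2/3}(\hat g(x_0)-g(x_0))\le z\}=\int_0^\infty h(v,z)\,dv, \tag{2.1}$$

*where*

$$h(v,z)=\tfrac12 b_0(b_2v^2-z)\exp\{-\tfrac16 b_0b_2^{-2}v^{-3}(b_2v^2-z)^3\}.$$

After standardization the limit is free of parameters.

**Corollary 1** (GMPS, Corollary 1). *If (A1) and (A2) hold, then for every $z<0$ the probability $P\{n^{2/3}(b_0^2/b_2)^{1/3}(\hat g(x_0)-g(x_0))\le z\}$ converges to*

$$G(z)=\int_0^\infty\tfrac12(-z)^{3/2}(1+u^2)\exp\{-\tfrac16(-z)^{3/2}(u+u^{-1})^3\}\,du .$$

**Remark 1** The proof uses (A1) and (A2) only through the two pointwise conditions (3.1) below. Both results therefore hold for every increasing concave frontier, and every density vanishing above it, that satisfy those conditions for some $b_0,b_2>0$.

**Remark 2** The proof explains the form of $G$. Let $\psi(u)=u/2+u^3/6$, and let $U_1,U_2$ be independent positive variables with $P(U_j\ge u)=\exp\{-(-z)^{3/2}\psi(u)\}$. Then $G(z)=P(U_1U_2\ge1)$. In particular $G(z)\to0$ as $z\to-\infty$ and $G(z)\to1$ as $z\uparrow0$. Thus the rate $n^{-2/3}$ is a consequence of the argument and need not be known beforehand.

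### 2.2 Comparison with earlier proofs

GMPS take the limit of a subprobability density. To do so they compute the area of an infinitesimal wedge between two rays, locate the second intersection of a ray's line with the frontier, and compute the area of the resulting cap. The expansions must be locally uniform, and a separate tightness bound is needed before they can be integrated.

Here these steps are replaced by the pointwise limit (3.3), which requires the area of one set. Tightness is automatic, because the limit is a proper distribution function. We differentiate only after passing to the limit, and then only the polynomial $\psi$.

The approaches through a uniform sample or a Poisson process require an approximation of the whole local configuration, and the explicit law must then still be calculated. We need no such approximation. On the other hand, those approaches work in higher dimensions, whereas ours depends on there being just two sides to $x_0$.

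## 3 Proofs

The only result that we quote is the portmanteau theorem in the following form (Billingsley (1995), Theorem 29.1). If the distribution functions of random vectors $Z_n$ in $\mathbb R^2$ converge pointwise to that of $Z$, then $P(Z_n\in H)\to P(Z\in H)$ for every Borel set $H$ with $P(Z\in\partial H)=0$.

### 3.1 Proof of Theorem 1

Translate the data so that $(x_0,g(x_0))=(0,0)$. By (A1) and (A2), we have $b_0,b_2>0$ and

$$g(x)=b_1x-b_2x^2+o(x^2)\ \text{ as }x\to0,\qquad f(x,y)\to b_0\ \text{ as }(x,y)\to(0,0)\text{ in }\Psi. \tag{3.1}$$

Also $b_1>0$, since otherwise $g(x)<g(0)$ for small $x>0$. Fix $z<0$ and put

$$\delta=n^{-1/3}(-z/b_2)^{1/2},\qquad z'=n^{-2/3}z=-b_2\delta^2,\qquad \kappa=nb_0b_2\delta^3=b_0b_2^{-1/2}(-z)^{3/2}.$$

Note that $\kappa$ does not depend on $n$.

We discard the null event that some observation lies outside $\Psi$ or has $X_i=0$. Let $S_i=(Y_i-z')/X_i$ be the slope of the line through the test point $(0,z')$ and $(X_i,Y_i)$. With $\min\emptyset=\infty$, define

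$$R_n=\max\big(\{0\}\cup\{S_i\mid X_i>0\}\big),\qquad L_n=\min\{S_i\mid X_i<0\},$$

and standardize these slopes as

$$A_n=\frac{R_n-b_1}{b_2\delta},\qquad B_n=\frac{b_1-L_n}{b_2\delta}.$$

For $u>0$ let $\theta(u)=u^{-1}-u$ and $\psi(u)=u/2+u^3/6$. We shall establish that

$$\hat g(0)\le z'\iff R_n\le L_n, \tag{3.2}$$

and that, for all $u_1,u_2>0$,

$$P\{A_n\le\theta(u_1),\ B_n\le\theta(u_2)\}\to e^{-\kappa\psi(u_1)}\,e^{-\kappa\psi(u_2)}. \tag{3.3}$$

The theorem will then follow from the portmanteau theorem.

*Proof of (3.2).* If $R_n\le L_n$, the half-plane $\{y\le z'+R_nx\}$ contains every observation. It is convex and $R_n\ge0$, so it contains $\widehat\Psi$. Hence $\hat g(0)\le z'$.

Conversely, suppose that $R_n>L_n$. Then $L_n=S_j$ for some $j$ with $X_j<0$. If $R_n=0$, then $S_j<0$, so that $\hat g(0)\ge Y_j>z'$. Otherwise $R_n=S_i$ for some $i$ with $X_i>0$. The segment joining observations $i$ and $j$ lies in $\widehat\Psi$ and crosses the vertical axis at height

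$$z'+\frac{X_i|X_j|}{X_i+|X_j|}\,(S_i-S_j)>z'.$$

*Proof of (3.3).* Put $\ell(s)=\theta(u_1)s$ for $s\ge0$ and $\ell(s)=\theta(u_2)|s|$ for $s<0$. For large $n$ we have $b_1+b_2\delta\,\theta(u_1)>0$, so the zero in the definition of $R_n$ plays no role. The event in (3.3) then says exactly that no observation falls in the deterministic set

$$\mathcal D_n=\{(x,y)\mid z'+b_1x+b_2\delta\,\ell(x)<y\le g(x)\}.$$

Its probability is $(1-p_n)^n$, where $p_n=\int_{\mathcal D_n}f$. It therefore suffices to show that $np_n\to\kappa\{\psi(u_1)+\psi(u_2)\}$.

The vertical section of $\mathcal D_n$ at $x=\delta s$ has length $b_2\delta^2d_n(s)_+$, where $t_+=\max(t,0)$ and

$$d_n(s)=1+\frac{g(\delta s)-b_1\delta s}{b_2\delta^2}-\ell(s).$$

By (3.1), $d_n$ converges uniformly on bounded intervals to

$$d(s)=1-s^2-\ell(s)=\begin{cases}(u_1-s)(s+u_1^{-1}),&s\ge0,\\[2pt] (u_2-|s|)(|s|+u_2^{-1}),&s<0.\end{cases}$$

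Choose $M>\max(u_1,u_2)$. Then $d(\pm M)<0$, so $d_n(\pm M)<0$ for large $n$. Since $d_n(0)=1$ and $d_n$ is concave on each half-line, it follows that $d_n<0$ outside $[-M,M]$.

Thus $\mathcal D_n$ lies in the strip $|x|\le M\delta$, where its upper and lower boundaries both tend to zero uniformly. By (3.1), $f=b_0+o(1)$ uniformly on $\mathcal D_n$. Consequently

$$np_n=(b_0+o(1))\,nb_2\delta^3\int_{-M}^{M}d_n(s)_+\,ds\ \longrightarrow\ \kappa\int_{-u_2}^{u_1}d(s)\,ds=\kappa\{\psi(u_1)+\psi(u_2)\},$$

because $\int_0^u(u-s)(s+u^{-1})\,ds=\psi(u)$. This proves (3.3).

*Conclusion.* Let $U_1,U_2$ be independent positive variables with $P(U_j\ge u)=e^{-\kappa\psi(u)}$. The map $\theta$ is a decreasing bijection from $(0,\infty)$ onto $\mathbb R$. Hence (3.3) says that the distribution function of $(A_n,B_n)$ converges everywhere to that of $(\theta(U_1),\theta(U_2))$. Here $B_n$ is infinite only if no $X_i$ is negative. That event has probability $P(X_1>0)^n\to0$ and may be ignored.

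The variables $\theta(U_1)$ and $\theta(U_2)$ are independent and have no atoms, so their sum is almost surely nonzero. By (3.2) and the portmanteau theorem,

$$P\{\hat g(0)\le z'\}=P(A_n+B_n\le0)\ \to\ P\{\theta(U_1)+\theta(U_2)\le0\}=P(U_2\ge1/U_1),$$

where the last equality uses $-\theta(u)=\theta(1/u)$. Now condition on $U_1$. Since $\psi'(u)=(1+u^2)/2$ and $\psi(u)+\psi(1/u)=(u+u^{-1})^3/6$, the limit equals

$$\int_0^\infty\kappa\psi'(u)\,e^{-\kappa\psi(u)}e^{-\kappa\psi(1/u)}\,du=\int_0^\infty\tfrac12\kappa(1+u^2)\exp\{-\tfrac16\kappa(u+u^{-1})^3\}\,du. \tag{3.4}$$

Finally, the substitution $v=(-z/b_2)^{1/2}u$ gives

$$b_0(b_2v^2-z)\,dv=\kappa(1+u^2)\,du,\qquad b_0b_2^{-2}v^{-3}(b_2v^2-z)^3=\kappa(u+u^{-1})^3 .$$

Hence (3.4) is the integral in (2.1). ∎

### 3.2 Proof of Corollary 1

Apply (3.4) with $(b_2/b_0^2)^{1/3}z$ in place of $z$. Then $\kappa=(-z)^{3/2}$, and the integral is $G(z)$. This also gives the representation in Remark 2. ∎

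## References

[1] Billingsley, P. (1995). *Probability and Measure*, 3rd edition. Wiley, New York.

[2] Calka, P., Schreiber, T. and Yukich, J.E. (2013). Brownian limits, local limits and variance asymptotics for convex hulls in the ball, *The Annals of Probability*, 41, 50–108.

[3] Carolan, C. and Dykstra, R. (2001). Marginal densities of the least concave majorant of Brownian motion, *The Annals of Statistics*, 29, 1732–1750.

[4] Charnes, A., Cooper, W.W. and Rhodes, E. (1978). Measuring the efficiency of decision making units, *European Journal of Operational Research*, 2, 429–444.

[5] Farrell, M.J. (1957). The measurement of productive efficiency, *Journal of the Royal Statistical Society, Series A*, 120, 253–281.

[6] Gijbels, I., Mammen, E., Park, B.U. and Simar, L. (1999). On estimation of monotone and concave frontier functions, *Journal of the American Statistical Association*, 94, 220–228. (Numbering refers to the version of August 1997.)

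[7] Groeneboom, P. (1988). Limit theorems for convex hulls, *Probability Theory and Related Fields*, 79, 327–368.

[8] Jeong, S.-O. (2004). Asymptotic distribution of DEA efficiency scores, *Journal of the Korean Statistical Society*, 33, 449–458.

[9] Jeong, S.-O. and Park, B.U. (2006). Large sample approximation of the distribution for convex-hull estimators of boundaries, *Scandinavian Journal of Statistics*, 33, 139–151.

[10] Jewell, N.P. and Romano, J.P. (1982). Coverage problems and random convex hulls, *Journal of Applied Probability*, 19, 546–561.

[11] Kneip, A., Park, B.U. and Simar, L. (1998). A note on the convergence of nonparametric DEA estimators for production efficiency scores, *Econometric Theory*, 14, 783–793.

[12] Kneip, A., Simar, L. and Wilson, P.W. (2008). Asymptotics and consistent bootstraps for DEA estimators in nonparametric frontier models, *Econometric Theory*, 24, 1663–1697.

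[13] Leadbetter, M.R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

[14] Park, B.U., Jeong, S.-O. and Simar, L. (2010). Asymptotic distribution of conical-hull estimators of directional edges, *The Annals of Statistics*, 38, 1320–1340.
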